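# A Dual-Cone Sampling Method for Separating Nonnegative Sources with a Small Fraction of Zero-Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—** Yang, Xiang, Rong and Xie proved that $n$ nonnegative sources satisfying the sufficient boundary sampling (SBS) condition can be separated exactly. Their method lists all facets of the data hull, which can take time exponential in $n$. This paper gives an exact randomized method for noiseless, rational, full-rank mixtures that avoids this enumeration. Suppose that each source has dynamic range at most $R$ and vanishes on at least a fraction $\alpha$ of the samples, and that the SBS inequality holds with a factor $e^L$ to spare, where $L\ge3$. Then the sources are recovered in time $\alpha^{-O(n\log(2nR)/L)}$ times a polynomial. For generic amplitudes, SBS can be replaced by a counting condition on pairs of sources. No statistical model is assumed. If $R$ is polynomial in $n$ and $L\ge\sqrt{n\log(1/\alpha)\log(2nR)}$, the nonpolynomial factor is $2^{o(n)}$ even for $\alpha=e^{-o(n/\log n)}$. The exponent in the underlying sampling bound is optimal up to a logarithmic factor, and the bound is false for signed sources. Under the randomized exponential time hypothesis, SBS alone permits no subexponential algorithm.

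**Index Terms—** Blind source separation, convex geometry, dependent sources, nonnegative sources, subexponential algorithms.

## I. INTRODUCTION

In blind source separation (BSS), both the signals and the system that mixes them are unknown. When the signals are dependent, some other structure must take the place of independence. Nonnegativity is a natural choice for images, spectra and abundances. It confines the observations to a cone, and samples at which a source vanishes lie on the boundary of that cone.

If every source is the only active one at some instant, linear programming finds the edges of the cone [1]. Yang, Xiang, Rong and Xie [2] removed the need for such pure samples. Their SBS condition asks that the zero-samples of each source span a facet of the data hull, and that these $n$ facets hold more samples than any other. Their main theorem states that the unmixing matrix is then recovered exactly. Yin, Sun and Xin [3] developed a related facet method. Abdolali and Gillis [4] extended identification by heavily populated facets to rank-deficient mixtures. The guarantees in [2] and [4] rest on facet enumeration or mixed integer programming, and the hull of $N$ normalized samples can have on the order of $N^{\lfloor (n-1)/2\rfloor}$ facets.

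The known efficient methods need more structure. Ge and Zou [5] obtain polynomial time when each face they use contains a sample interior to the hull of its other samples. For uniformly sampled faces with $d$ vertices, their guarantee uses at least $(4d)^d$ samples. Dictionary recovery results such as [6] assume random supports. The subspace recovery algorithm of Hardt and Moitra [7] finds a hyperplane holding more than a fraction $1-1/n$ of suitably generic data. For a small fraction $\alpha$, random sampling consensus [8] needs about $\alpha^{-(n-1)}$ trials.

This paper reduces that exponent from $n-1$ to
$$k=\left\lceil 256\,n\log(2nR)/L\right\rceil ,$$
a gain once $L$ exceeds a large multiple of $\log(2nR)$. Here $R$ bounds the dynamic range of the sources, and $e^L$ is the factor by which the true facets outnumber the others in samples. The conclusion is the exact separation of [2], and the mixing matrix may have arbitrary signs. For generic amplitudes, the same bound holds without SBS, provided that for every ordered pair of sources there are at least $\alpha N\ge ne^L$ instants at which the first is silent and the second is active.

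The method guesses $k$ zero-samples and uses them to cut a bounded cap from the dual cone of the data. A random point of this cap defines weights on all samples. The weights turn out to be spread over many zero-samples and to put almost no mass on samples where the source is active.

Several ingredients come from earlier work. The closest is the theorem of Hunter, Milojević, Sudakov and Tomon [9, Thm. 1.10] on disjoint pairs in set families, which has the exponent $\sqrt{n\log(1/\alpha)}$. Its proof, building on Alon and Frankl, shows that the union of a few random sets covers many others. That argument uses the coordinates of the sets, which are hidden in BSS. We replace the size of the union by the log-volume of a cap, which is the universal barrier of convex optimization [10]. Alman, Patel and Servedio [11] used a lucky random guess to isolate a nearly pure region in subexponential time, in the setting of learning halfspaces. Selecting facets by their counts is from [2], and intersecting faces is from [5].

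Section II states the model. Section III develops the method and the main theorem. Section IV gives examples and lower bounds, and Section V concludes. Logarithms are natural, and the notation is as follows.

| Symbol | Meaning |
|---|---|
| $\mathbf x_t,\ \mathbf s_t,\ \mathbf a_j$ | Columns of $\mathbf X,\ \mathbf S,\ \mathbf A$ |
| $\mathbf e_j,\ \mathbf 1$ | Coordinate vector, all-one vector |
| $\mathbf w^\perp$ | Hyperplane orthogonal to $\mathbf w$ |
| $\Psi_i$ | The set $\{t:s_{it}=0\}$ |
| $\Psi_{ij}$ | The set $\{t:s_{it}=0<s_{jt}\}$ |
| $(a)_+$ | $\max(a,0)$ |

## II. PROBLEM FORMULATION

We observe
$$\mathbf X=\mathbf A\mathbf S, \tag{1}$$
where $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf S\in\mathbb R^{n\times N}$ are unknown and $n\ge2$. The task is to compute $\hat{\mathbf W}$ such that
$$\hat{\mathbf W}^T\mathbf A=\mathbf P\boldsymbol\Lambda \tag{2}$$
for a permutation matrix $\mathbf P$ and an invertible diagonal matrix $\boldsymbol\Lambda$.

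Positive integers $K,R$ and a number $L\ge3$ are given, and $\alpha=K/N$. We assume the following.

- **A-1)** $\mathbf S$ is nonnegative.
- **A-2)** $\mathbf S$ satisfies either the gapped SBS condition or the pairwise condition of Section III-B, with parameters $K,L$. The algorithm is told which.
- **A-3)** $\mathbf X$ has rank $n$. The signs of $\mathbf A$ are unrestricted.
- **A-4)** For each $i$, at most $K/(32n)$ indices $t$ satisfy $0<s_{it}<R^{-1}\max_{t'}s_{it'}$.

A-4) bounds the dynamic range while allowing some arbitrarily small positive values. Sources with $b$-bit integer values satisfy it with $R=2^b$.

We take $\mathbf X$ to be rational. "Polynomial" means polynomial in the bit length of the input, with degree independent of $n$. By keeping $n$ independent rows of $\mathbf X$, we may assume $m=n$. The rows of $\mathbf A^{-1}$ are denoted by $\mathbf w_i^T$, so $\mathbf w_i^T\mathbf x_t=s_{it}$.

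## III. THE DUAL-CONE SAMPLING METHOD

### A. Dual cones and caps

Let $\mathcal C$ be the cone generated by the columns of $\mathbf X$, and let
$$\mathcal D=\{\mathbf y:\mathbf y^T\mathbf x_t\ge0\text{ for all }t\}$$
be its dual. Both are full-dimensional, because $\mathbf X$ has rank $n$ and $\mathcal D$ contains every $\mathbf w_i$. For $\mathbf c$ in the interior of $\mathcal C$, define the *cap* and its volume by
$$\Gamma(\mathbf c)=\{\mathbf y\in\mathcal D:\mathbf y^T\mathbf c\le1\},\qquad v(\mathbf c)=\operatorname{vol}\Gamma(\mathbf c).$$
The cap is a full-dimensional polytope, and $v(\gamma\mathbf c)=\gamma^{-n}v(\mathbf c)$ for $\gamma>0$. If $\mathbf c'-\mathbf c\in\mathcal C$, then $\Gamma(\mathbf c')\subseteq\Gamma(\mathbf c)$.

We first need a point that dominates all samples without being much larger than they are.

**Lemma 1:** One can compute in polynomial time an interior point $\mathbf u$ of $\mathcal C$ such that $\mathbf u-\mathbf x_t\in\mathcal C$ for all $t$, and
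$$\mathbf w^T\mathbf u\le(n+1)\max_t\mathbf w^T\mathbf x_t\quad\text{for all }\mathbf w\in\mathcal D. \tag{3}$$

*Proof:* Minimize $\mathbf 1^T\mathbf b$ subject to $\mathbf b\ge\mathbf 0$ and $\mathbf X\mathbf b-\mathbf x_t\in\mathcal C$ for all $t$. This is a linear program of polynomial size. Put $\mathbf u=\mathbf X\mathbf b$.

Let $\mathbf g$ be the centroid of $\Omega=\operatorname{conv}(\mathbf 0,\mathbf x_1,\dots,\mathbf x_N)$. The classical Minkowski–Radon theorem states that $\mathbf g-(\mathbf x-\mathbf g)/n\in\Omega$ for every $\mathbf x\in\Omega$. Hence $(n+1)\mathbf g-\mathbf x_t\in\mathcal C$ for all $t$. The optimal value is therefore at most $n+1$, which gives (3).

Finally, $\sum_t\mathbf x_t$ is interior to $\mathcal C$ and $N\mathbf u-\sum_t\mathbf x_t\in\mathcal C$, so $\mathbf u$ is interior. ■

The next lemma shows that, along any sequence of samples, a typical step shrinks the cap only moderately.

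**Lemma 2:** Let $\varepsilon>0$, let $\tau_1,\dots,\tau_k$ be any indices, and put $\mathbf c_h=\varepsilon\mathbf u+\sum_{l\le h}\mathbf x_{\tau_l}$. Then
$$\sum_{h=1}^k\log\frac{v(\mathbf c_{h-1})}{v(\mathbf c_h)}\le n\log(1+k/\varepsilon).$$

*Proof:* The sum equals $\log(v(\varepsilon\mathbf u)/v(\mathbf c_k))$. By Lemma 1, $(\varepsilon+k)\mathbf u-\mathbf c_k\in\mathcal C$. Thus $v(\mathbf c_k)\ge(\varepsilon+k)^{-n}v(\mathbf u)$, while $v(\varepsilon\mathbf u)=\varepsilon^{-n}v(\mathbf u)$. ■

Nonnegativity of a source enters through the following identity.

**Lemma 3:** Let $\mathbf w\in\mathcal D$ and $a\ge0$. If $\mathbf y$ is uniform in $\Gamma(\mathbf c)$, then
$$\Pr[\mathbf y-a\mathbf w\in\mathcal D]=(1-a\,\mathbf w^T\mathbf c)_+^n .$$

*Proof:* Since $a\mathbf w+\mathcal D\subseteq\mathcal D$, the points in question form the set
$$a\mathbf w+\{\mathbf y'\in\mathcal D:\mathbf y'^T\mathbf c\le1-a\,\mathbf w^T\mathbf c\}.$$
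Its volume is $(1-a\,\mathbf w^T\mathbf c)_+^n\,v(\mathbf c)$. ■

### B. Boundary sampling conditions

When $\mathbf A\ge0$, the facets of $\mathcal C$ correspond to those of the normalized hull in [2]. Samples are counted by their indices.

**Definition 1:** $\mathbf S$ satisfies the *gapped SBS condition* if both of the following hold.

1. For each $i$, $|\Psi_i|\ge K$ and the columns $\mathbf x_t$, $t\in\Psi_i$, span $\mathbf w_i^\perp$. The resulting $n$ facets of $\mathcal C$ are called *special*.
2. Every other facet of $\mathcal C$ contains at most $e^{-L}K$ samples.

The SBS condition of [2] is obtained by replacing "at most $e^{-L}K$" with "fewer than $K$".

**Definition 2:** $\mathbf S$ satisfies the *pairwise condition* if both of the following hold.

1. $|\Psi_{ij}|\ge K\ge ne^L$ for all $i\ne j$.
2. Whenever $\mathbf s_t$ lies in the span of a set of other columns of $\mathbf S$, that span contains $\mathbf e_j$ for every $j$ with $s_{jt}>0$.

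For every support pattern, item 2 holds for almost all positive amplitudes. Indeed, once the other columns are fixed, their span either contains the coordinate subspace supporting $\mathbf s_t$ or meets it in a null set.

Item 1 is a quantitative form of subset separability [5], and some form of it is unavoidable. If $\Psi_{ij}$ is empty, subtracting a small multiple of source $j$ from source $i$ gives another nonnegative source matrix with the same supports and the same row space.

Under either condition, separation reduces to finding well-populated subspaces of the hyperplanes $\mathbf w_i^\perp$. For an ordered basis $\mathbf x_{t_1},\dots,\mathbf x_{t_n}$ of samples, let $V_r$ be the span of its first $r$ members, with $V_0=\{\mathbf 0\}$.

**Definition 3:** An ordered basis *captures* a pair $(\mathbf w,Z)$ if, for some $r$, we have $V_r\subseteq\mathbf w^\perp$ and more than $e^{-L}|Z|$ indices $t\in Z$ satisfy $\mathbf x_t\in V_r$.

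**Proposition 1:** Assume A-1), A-3) and the gapped SBS condition. Suppose that each pair $(\mathbf w_i,\Psi_i)$ is captured by some member of a list of $J$ ordered bases. Then a matrix satisfying (2) can be computed in $J$ times polynomial time.

*Proof:* The vertices of the polytope $Q=\{\mathbf y\in\mathcal D:\mathbf y^T\mathbf u=1\}$ are the normalized facet normals of $\mathcal C$. For each listed basis and each $r$, the set $Q_r=Q\cap V_r^\perp$ is a face of $Q$.

For each nonempty $Q_r$, compute a maximal linearly independent set of its vertices as follows. For every $\mathbf g$ in a basis of the orthogonal complement of the vertices already found, find vertices maximizing and minimizing $\mathbf g^T\mathbf y$ over $Q_r$. Add one with a nonzero value and repeat. Stop when all the values are zero.

Suppose that $V_r$ witnesses the capture of $(\mathbf w_i,\Psi_i)$. Every facet whose hyperplane contains $V_r$ holds more than $e^{-L}K$ samples, so it is special. The vertices of $Q_r$ are therefore linearly independent, and all of them are found. One is a multiple of $\mathbf w_i$.

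Thus the computed facet normals include all $n$ special ones. These are the $n$ distinct normals orthogonal to the most samples. Use them as the columns of $\hat{\mathbf W}$. ■

**Proposition 2:** The same conclusion holds under A-1), A-3) and the pairwise condition, if the list captures $(\mathbf w_i,\Psi_{ij})$ for all $i\ne j$.

*Proof:* For each listed basis and each index $t$ outside it, expand $\mathbf x_t$ in the basis. Record the span $E'$ of the basis vectors with nonzero coefficients. Those vectors and $\mathbf x_t$ form a minimal dependent set, so each lies in the span of the others, and that span is $E'$. By item 2 of Definition 2, $E'$ is spanned by the $\mathbf a_j$ whose sources are active in at least one of these samples.

Suppose that $V_r$ witnesses the capture of $(\mathbf w_i,\Psi_{ij})$. It contains more than $n$ samples indexed by $\Psi_{ij}$, so one of them is outside the basis. The subspace recorded for that sample contains $\mathbf a_j$. It lies in $V_r\subseteq\mathbf w_i^\perp$, so it does not contain $\mathbf a_i$.

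We now intersect the recorded subspaces as in [5]. Let $F$ be the span of the mixing columns found so far. Start with $E=\mathbb R^n$ and pass once through the record, replacing $E$ by $E\cap E'$ whenever $E\cap E'\not\subseteq F$. The final $E$ is spanned by columns of $\mathbf A$ and contains some $\mathbf a_j\notin F$.

For each $i\ne j$, a recorded subspace containing $\mathbf a_j$ but not $\mathbf a_i$ was accepted at its turn, since the intersection contained $\mathbf a_j$. Hence $E$ is the line through $\mathbf a_j$. After $n$ passes, $\mathbf A$ is known up to the order and scaling of its columns. Inversion gives (2). ■

### C. Algorithm and source identifiability analysis

Compute $\mathbf u$ by Lemma 1 and set
$$k=\left\lceil\frac{256\,n\log(2nR)}{L}\right\rceil,\qquad \varepsilon=\frac1{16n^2R}. \tag{4}$$
One *trial* consists of four steps.

- **Step 1:** Draw $\tau_1,\dots,\tau_k$ uniformly from $\{1,\dots,N\}$ and $h$ uniformly from $\{1,\dots,k\}$, all independently. Put $\mathbf c=\varepsilon\mathbf u+\sum_{l<h}\mathbf x_{\tau_l}$ and $\tau=\tau_h$.
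- **Step 2:** Draw $\mathbf y$ uniformly from $\Gamma(\mathbf c+\mathbf x_\tau)$.
- **Step 3:** Give sample $t$ the weight
$$p_t(\mathbf y)=\begin{cases}1/v(\mathbf c+\mathbf x_t),&\mathbf y\in\Gamma(\mathbf c+\mathbf x_t),\\0,&\text{otherwise.}\end{cases} \tag{5}$$
- **Step 4:** Build an ordered basis. Draw each new member from the samples outside the current span, with probability proportional to $p_t(\mathbf y)$. If all those weights vanish, take any such sample.

The next proposition is the key estimate. It does not use the mixing model.

**Proposition 3:** Let $\mathbf X$ be a rational $n\times N$ matrix of rank $n$ whose dual cone $\mathcal D$ is full-dimensional. The trial has a polynomial-time implementation with the following property. Let $\mathbf w\in\mathcal D$ satisfy $\max_t\mathbf w^T\mathbf x_t=1$, and let $Z$ be a set of at least $\alpha N$ indices with $\mathbf w^T\mathbf x_t=0$. If at most $|Z|/(32n)$ indices satisfy $0<\mathbf w^T\mathbf x_t<1/R$, then the output captures $(\mathbf w,Z)$ with probability at least $\alpha^k/4$.

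*Proof:* See Appendix A. ■

Given $\delta\in(0,1)$, the full algorithm runs
$$J=\left\lceil4\alpha^{-k}\log(n^2/\delta)\right\rceil$$
independent trials and then applies Proposition 1 or Proposition 2.

**Theorem 1:** Under A-1) to A-4), the algorithm returns a matrix with $\hat{\mathbf W}^T\mathbf A=\mathbf P\boldsymbol\Lambda$ with probability at least $1-\delta$. Its running time is at most a polynomial times
$$\exp\left(\frac{256\,n\log(1/\alpha)\log(2nR)}{L}\right)\log\frac2\delta . \tag{6}$$

*Proof:* See Appendix B. ■

**Corollary 1:** Assume A-1) to A-4), fix $\delta$, and suppose that
$$L\ge H:=\sqrt{n\log(1/\alpha)\log(2nR)}.$$
Then the running time is at most $e^{256H}$ times a polynomial. If also $R=n^{O(1)}$ and $\log(1/\alpha)=o(n/\log n)$, this factor is $2^{o(n)}$. In that case the requirement $K\ge ne^L$ of Definition 2, with $L=\max(3,H)$, calls for only $N=2^{o(n)}$ samples.

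*Proof:* The exponent in (6) is $256H^2/L\le256H$. Under the additional hypotheses $H=o(n)$, and so $ne^{\max(3,H)}/\alpha=2^{o(n)}$. ■

## IV. EXAMPLES AND LOWER BOUNDS

The first example illustrates the gain. The other three examine the exponent, nonnegativity and the gap.

**Example 1 (rare zeros):** Let $n\ge3$. Let each source vanish at $K\ge ne^L$ instants, with no two sources ever vanishing together. Choose all positive amplitudes generically in $[1/2,1]$. There is no pure sample, and A-4) holds with $R=2$.

The pairwise condition clearly holds, and so does the gapped SBS condition. Indeed, a facet with at least $n$ samples contains one that is spanned by the others. Its hyperplane then contains $n-1$ columns of $\mathbf A$, so the facet is special.

For $\alpha$ of order $e^{-\sqrt n}$ and $L=H$, both $N$ and the number of trials are $\exp(O(n^{3/4}\sqrt{\log n}))$. Drawing $n-1$ zero-samples of one source by uniform sampling takes $\exp(\Theta(n^{3/2}))$ attempts.

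In the next two examples, $\mathbf X$ is fixed, $\mathbf w$ is random, and $Z$ is its full zero set, whose size does not depend on $\mathbf w$. Consider any procedure that draws an ordered basis from $\mathbf X$, regardless of its running time. Let $V$ be the first $V_r$ holding more than $e^{-L}|Z|$ samples. Then $V$ is independent of $\mathbf w$, and capture requires $V\subseteq\mathbf w^\perp$. These two examples concern Proposition 3. They are not time lower bounds for all BSS algorithms.

**Example 2 (the exponent is nearly optimal):** Let $3\le L\le n$ and $1\le b\le n/2$ be integers. Take the $n^L$ samples $\mathbf e_{i_1}+\dots+\mathbf e_{i_L}$. Let $\mathbf w$ be $1/L$ times the indicator of a uniformly random $b$-subset $B$ of the coordinates. Proposition 3 applies with $R=L$ and $\alpha=(1-b/n)^L$.

Let $I$ be the union of the supports of the samples in $V$. Then $|I|^L>e^{-L}(n-b)^L$, so $|I|>n/(2e)$. Capture requires $B\cap I=\emptyset$, which has probability at most $e^{-b/(2e)}$. Since $\log(1/\alpha)\le2Lb/n$, some $\mathbf w$ is captured with probability at most
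$$\alpha^{n/(11L)}.$$
Thus the exponent $k$ in Proposition 3 is optimal up to a factor $O(\log(2nR))$.

**Example 3 (nonnegativity is essential):** This is a variant of [9, Construction 3]. Let $n$ be even, take all samples in $\{\pm1\}^n$, and let $\mathbf w$ be uniform in $\{\pm1\}^n$. The fraction of zeros is $\binom n{n/2}2^{-n}\ge(2n)^{-1/2}$, and all nonzero values have magnitude between $2$ and $n$.

A subspace of dimension $d$ contains at most $2^d$ sign vectors. Applied to $V$, this gives $2^{\dim V}>e^{-L}2^n/\sqrt{2n}$. Applied to $V^\perp$, it gives
$$\Pr[\mathbf w\in V^\perp\mid V]\le2^{-\dim V}<\sqrt{2n}\,e^L2^{-n}.$$
So for signed values, a zero fraction of order $n^{-1/2}$ already forces an exponentially small capture probability whenever $L\le n/2$.

**Example 4 (SBS alone is not enough):** The randomized exponential time hypothesis (ETH) states that, for some $\gamma>0$, no randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$. By [12], it implies the same statement for formulas promised to have at most one satisfying assignment.

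**Proposition 4:** Under randomized ETH, no algorithm running in $2^{o(n)}$ times polynomial time achieves (2) with probability at least $2/3$ on all instances satisfying the hypotheses of [2]. This holds even if every source takes values in $\{0,1,2\}$ and vanishes on at least half of the samples.

*Proof:* Take a 3-CNF formula with $\nu\ge2$ variables and $G-1$ clauses. Use $n=2\nu+1$ coordinates, namely $z_0$ and one coordinate $z_\ell$ for each literal. The columns of $\mathbf X$ are the coefficient vectors of these linear forms:

- for each variable $\xi$, $G$ copies of each of $z_\xi$, $z_{\bar\xi}$ and $z_\xi+z_{\bar\xi}-z_0$;
- for each clause $C$, one copy of $\sum_{\ell\in C}z_\ell-z_0$;
- one copy of $z_0$.

Thus $N=(3\nu+1)G$. Suppose that the formula has exactly one satisfying assignment. Let $\mathbf z^*$ have $z_0^*=1$ and the truth values of the literals as its other coordinates.

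The face $z_0=0$ of $\mathcal D$ is an orthant. Each of its extreme rays $\mathbf e_\ell$ vanishes on at least $(3\nu-2)G\ge2\nu G$ columns.

At a point of $\mathcal D$ with $z_0=1$, at most two of the three forms for a variable vanish. Two vanish exactly when $(z_\xi,z_{\bar\xi})$ is $(1,0)$ or $(0,1)$. If this happens for every variable, the clause forms force the point to be $\mathbf z^*$. This point vanishes on at least $2\nu G$ columns, and it spans an extreme ray because $2\nu$ independent forms vanish there. Every other point with $z_0=1$ vanishes on at most $(2\nu-1)G+G-1<2\nu G$ columns.

Take the rows $\mathbf e_\ell^T\mathbf X$ and $\mathbf z^{*T}\mathbf X$ as the sources. They satisfy SBS, have values in $\{0,1,2\}$, and each has at least $2\nu G\ge N/2$ zeros. Now replace row $0$ of $\mathbf X$ by the sum of all rows. This operation is invertible, and it makes the mixing matrix nonnegative because $\mathbf 1=\mathbf z^*+\sum_\ell(1-z_\ell^*)\mathbf e_\ell$.

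The support of one source reveals the assignment. Running a separation algorithm up to its time bound and testing its $n$ output rows would therefore decide the promise problem in time $2^{o(\nu)}$, contradicting randomized ETH. ■

## V. CONCLUSION

Noiseless mixtures of nonnegative sources with dynamic range $R$ can be separated exactly in time $\alpha^{-O(n\log(2nR)/L)}$ times a polynomial, under either the gapped SBS condition or the pairwise condition. For polynomial $R$ and sufficiently large $L$, the nonpolynomial factor remains subexponential in $n$ even when the fraction of zero-samples is nearly exponentially small. The guarantee is asymptotic, and its constants are too large to suggest a practical advantage for a few sources. Additive noise is not treated here, and we do not determine whether the factor $\log(2nR)$ can be removed.

## APPENDIX A: PROOF OF PROPOSITION 3

We first analyze the ideal trial and then describe its implementation. Write $\sigma_t=\mathbf w^T\mathbf x_t\in[0,1]$.

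With probability at least $\alpha^k$, all of $\tau_1,\dots,\tau_k$ lie in $Z$. Condition on this event from now on. Given $\mathbf c$, the index $\tau$ is uniform on $Z$. Since $p_t$ is the uniform density on $\Gamma(\mathbf c+\mathbf x_t)$, the density of $\mathbf y$ given $\mathbf c$ is
$$f=\frac1{|Z|}\sum_{t\in Z}p_t .$$
It is supported on $\Gamma(\mathbf c)$, and $f(\mathbf y)>0$ almost surely. Define
$$q_t=\frac{p_t(\mathbf y)}{|Z|f(\mathbf y)}\quad(t\in Z),\qquad \rho=\frac{\sum_{t:\sigma_t>0}p_t(\mathbf y)}{|Z|f(\mathbf y)} .$$
Thus $q$ is the normalized weight on $Z$, and $\rho$ is the weight of the active samples relative to that of $Z$.

**1) The weight on $Z$ is spread out.** Let $D=\sum_{t\in Z}q_t\log(|Z|q_t)\ge0$. Then
$$
\begin{aligned}
\mathbb E[D\mid\mathbf c]
&=\frac1{|Z|}\sum_{t\in Z}\int p_t\log\frac{p_t}{f}\\
&=\frac1{|Z|}\sum_{t\in Z}\log\frac{v(\mathbf c)}{v(\mathbf c+\mathbf x_t)}-\int f\log\big(v(\mathbf c)f\big).
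\end{aligned}
$$
The last integral is the relative entropy of $f$ with respect to the uniform density on $\Gamma(\mathbf c)$, so it is nonnegative. Since $h$ is uniform, Lemma 2 gives
$$\mathbb E D\le\mathbb E\log\frac{v(\mathbf c)}{v(\mathbf c+\mathbf x_\tau)}\le\frac nk\log(1+k/\varepsilon). \tag{7}$$

Put $\theta=2nR\ge4$. From $n\le\theta/2$, $\log\theta\le\theta/e$ and $L\ge3$, we obtain $k\le16\theta^2$. Also $1/\varepsilon\le4\theta^2$. Hence $1+k/\varepsilon\le1+64\theta^4\le\theta^8$, and (4) and (7) give $\mathbb ED\le L/32$. By Markov's inequality,
$$\Pr[D>L/4]\le1/8. \tag{8}$$

Let $B\subseteq Z$ be nonempty with $\beta=|B|/|Z|\le e^{-L}$. The log-sum inequality yields
$$D\ge q(B)\log\frac{q(B)}\beta+(1-q(B))\log\frac{1-q(B)}{1-\beta}\ge Lq(B)-\log2 .$$
Because $L\ge3$, the event $D\le L/4$ therefore implies
$$q(B)\le1/2\quad\text{for every }B\subseteq Z\text{ with }|B|\le e^{-L}|Z|. \tag{9}$$

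**2) The active samples have little weight.** Let $\mathcal G$ be the event $\mathbf y-R\mathbf w\in\mathcal D$. All $\tau_l$ lie in $Z$, so (3) gives
$$\mathbf w^T(\mathbf c+\mathbf x_\tau)=\varepsilon\,\mathbf w^T\mathbf u\le\varepsilon(n+1).$$
Lemma 3 and Bernoulli's inequality then show that
$$\Pr[\mathcal G]\ge1-n(n+1)R\varepsilon\ge7/8. \tag{10}$$
Applying Lemma 3 to each cap $\Gamma(\mathbf c+\mathbf x_t)$, and using $\mathbf w^T\mathbf c\ge0$, we get
$$
\mathbb E[\rho\,1_{\mathcal G}\mid\mathbf c]
\le\frac1{|Z|}\sum_{t:\sigma_t>0}\int_{R\mathbf w+\mathcal D}p_t
\le\frac1{|Z|}\sum_{t:\sigma_t>0}(1-R\sigma_t)_+^n
\le\frac1{32n}.
$$
The last step holds because only indices with $0<\sigma_t<1/R$ contribute. Hence
$$\Pr[\mathcal G\text{ and }\rho>1/(4n)]\le1/8. \tag{11}$$
By (8), (10) and (11), with probability at least $5/8$ we have both (9) and $\rho\le1/(4n)$.

**3) The basis captures $(\mathbf w,Z)$.** Fix $\mathbf c$ and $\mathbf y$ with these two properties. Suppose that the current span in Step 4 lies in $\mathbf w^\perp$ and contains at most $e^{-L}|Z|$ samples indexed by $Z$. By (9), at least half of the weight of $Z$ lies outside this span. The next sample therefore has $\sigma_t>0$ with probability at most $2\rho\le1/(2n)$.

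At most $n-1$ such draws are needed, because $n-1$ independent vectors in $\mathbf w^\perp$ span it, and it contains every sample indexed by $Z$. Capture thus occurs with probability at least $1/2$. Under our conditioning, the ideal trial succeeds with probability at least $5/16$.

**4) Implementation.** By the theorem of Dyer, Frieze and Kannan [13], the volume of a full-dimensional polytope given by rational inequalities can be estimated within a factor $1\pm\zeta$, with probability at least $1-\zeta$, in time polynomial in the input length and $1/\zeta$. Linear programming detects zero volume.

The trial uses $\mathbf y$ only through the truth values of the $N$ inequalities $\mathbf y^T(\mathbf c+\mathbf x_t)\le1$. To generate them, start from $\Gamma(\mathbf c+\mathbf x_\tau)$. For each $t$ in turn, cut the current polytope by the corresponding hyperplane and keep one side with probability proportional to its volume. With exact volumes this gives the correct joint law.

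Together with (5), this uses at most $3N$ volumes and $N+n\le2N$ random choices. If the estimates are accurate, each choice changes by $O(\zeta)$ in total variation. Some estimate is inaccurate with probability at most $3N\zeta$. Take $\zeta$ to be a sufficiently small constant times $1/N$. Then, for every outcome of Step 1, the law of the output changes by at most $1/16$ in total variation.

Since $k=O(n\log(2nR))$, all polytopes have descriptions of polynomial length, and the trial takes polynomial time. Its success probability is at least $\alpha^k(5/16-1/16)=\alpha^k/4$. ■

## APPENDIX B: PROOF OF THEOREM 1

Under the gapped SBS condition, consider the pairs $(\mathbf w_i,\Psi_i)$. Under the pairwise condition, consider the pairs $(\mathbf w_i,\Psi_{ij})$ with $i\ne j$. There are at most $n^2$ pairs, and each index set has at least $K=\alpha N$ elements.

By A-3), no source is identically zero. Rescale $\mathbf w_i$ so that $\max_t\mathbf w_i^T\mathbf x_t=1$, which does not affect capture. By A-1) and A-4), Proposition 3 applies to every pair. The probability that some pair is missed by all $J$ trials is at most
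$$n^2\exp(-J\alpha^k/4)\le\delta .$$
If no pair is missed, Proposition 1 or Proposition 2 yields (2).

The total cost is $J$ times a polynomial. Since $1/\alpha\le N$, (4) gives
$$\alpha^{-k}\le N\exp\big(256\,n\log(1/\alpha)\log(2nR)/L\big),$$
which proves (6). ■

## REFERENCES

[1] T.-H. Chan, W.-K. Ma, C.-Y. Chi, and Y. Wang, "A convex analysis framework for blind separation of non-negative sources," *IEEE Trans. Signal Processing*, vol. 56, no. 10, pp. 5120–5134, 2008.

[2] Z. Yang, Y. Xiang, Y. Rong, and K. Xie, "A convex geometry based blind source separation method for separating nonnegative sources," *IEEE Trans. Neural Networks and Learning Systems*, vol. 26, no. 8, 2015.

[3] P. Yin, Y. Sun, and J. Xin, "A geometric blind source separation method based on facet component analysis," *Signal, Image and Video Processing*, vol. 10, pp. 19–28, 2016.

[4] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Mathematics of Data Science*, vol. 3, no. 2, 2021.

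[5] R. Ge and J. Zou, "Intersecting faces: Non-negative matrix factorization with new guarantees," in *Proc. ICML*, 2015.

[6] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785, 2015.

[7] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[8] M. A. Fischler and R. C. Bolles, "Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography," *Commun. ACM*, vol. 24, no. 6, pp. 381–395, 1981.

[9] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510, 2024.

[10] O. Güler, "Barrier functions in interior point methods," *Mathematics of Operations Research*, vol. 21, no. 4, pp. 860–885, 1996.

[11] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

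[12] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, "The complexity of Unique k-SAT: An isolation lemma for k-CNFs," *J. Computer and System Sciences*, vol. 74, no. 3, pp. 386–393, 2008.

[13] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, no. 1, pp. 1–17, 1991.
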